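# Near-Optimal Settlement Rules for Quality Cooperation Among Internet Service Providers

Claude

*Autonomous unpublished manuscript*

## Abstract

All Internet service providers (ISPs) on a path earn from its quality, but each pays alone for its own upgrades. Scherrer, Tabaeiaghdaei and Perrig showed that this causes under-investment, and left open how a mechanism could make cooperation stable. We study settlement rules, which redistribute the revenue of a market among the ISPs that carry its traffic and do not know their investment costs.

Consider a coalition with $L$ members in each of its markets, and hold the other ISPs fixed. Suppose that the members' per-unit margins are constant and have the same sum on all of the coalition's paths within a market. The latter condition holds, for example, under single-path routing on any topology. For convex costs and concave valuations, we give a budget-balanced rule with non-negative shares under which equilibrium profits are unique and best-response dynamics converge globally. The rule loses an $O(L^{3/2}2^{-L})$ fraction of the gain from perfect cooperation, and less than 14% for $L=4$. Every rule with non-negative concave shares can lose a fraction $2^{-L}/(100L)$, and the Shapley value of revenue guarantees at most $4/(L+3)$ of the gain. For arbitrary costs, we determine the optimal guarantee for the best equilibrium exactly: the loss is $(1-1/L)2^{1-L}$ times the revenue at stake. In all networks, including those with overlapping paths and publicly known quality-dependent margins, a coalition of all ISPs has an equilibrium that loses at most $O(L2^{-L})$ times the revenue limit of each market.

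## 1. Introduction

An ISP that adds bandwidth or deploys a security function makes its paths more attractive. The additional traffic pays every ISP on these paths, whereas the cost stays with the investor. Scherrer, Tabaeiaghdaei and Perrig [1] formalize this situation in a model of quality competition. They show that the ISPs on a path face a prisoner's dilemma, in which coordinated investment would raise both profit and path quality. They recommend such coordination, and leave the design of a mechanism that sustains it to future work.

A natural mechanism is a settlement that rewards upgrades out of the revenue they create. It cannot rely on investment costs, which ISPs keep secret, and it should neither need a subsidy nor discard money. Such constraints are known to exclude perfect efficiency in related settings [2, 3]. How much efficiency must be lost? Can a rule achieve that loss when one investment serves many paths? And will selfish ISPs find the intended equilibrium?

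Standard rules suggest that cooperation becomes harder as paths grow. We show that with a suitable rule it becomes exponentially easier.

*Setting.* Our sharpest results concern *uniform* coalitions. Their members have constant per-unit margins, and within each market all paths that meet the coalition pay it the same total margin. Given constant margins, this includes all ISPs of an arbitrary topology under single-path routing. It also includes the ISPs of one path that competes with disjoint paths, which is the heterogeneous setting of [1]. We write $L$ for the number of members in a market.

*Approach.* The demand function of [1] can be rewritten as a lottery that credits each new unit of traffic to a random set of ISPs. Budget balance then becomes one linear constraint on the rewards for being credited. The coefficients of this constraint are binomial, so an exponentially small change to the ideal rewards satisfies it. The change can be chosen such that the game has a concave potential.

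Our results are as follows:

- **Stable cooperation:** For uniform coalitions with convex costs and concave valuations, and with outsiders fixed, the *threshold rule* yields unique equilibrium profits and global convergence. No member earns less than at the agreed baseline, and the fraction of the cooperative gain that is lost is $O(L^{3/2}2^{-L})$ (Theorem 2).
- **Optimality:** No rule with non-negative concave shares guarantees a loss below $2^{-L}/(100L)$ in all equilibria. The Shapley value of revenue guarantees at most $4/(L+3)$ of the gain (Theorem 3).
- **The exact cost of budget balance:** For uniform coalitions with arbitrary costs, the *parity rule* has a pure equilibrium that loses at most $(1-1/L)2^{1-L}$ times the revenue at stake. No settlement rule has a smaller constant (Theorem 4).
- **Arbitrary networks:** Without uniformity, and with public margins that may depend on quality, the parity rule aligns each ISP with the joint revenue. The error is $O(L2^{-L})$ times the revenue limit of the market (Theorem 5).

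## 2. Model and First Insights

We use the model of [1] with bounded attributes, and allow more general valuations and costs.

*Network and paths.* There is a finite set $N$ of ISPs. Each of finitely many markets $m$ has a demand limit $d_m>0$ and a finite set $R_m$ of paths. A path is a set of ISPs, and paths may overlap in any way.

*Attributes.* ISP $n$ chooses an attribute vector $\mathbf a_n$ from a compact set $\mathcal A_n$. This set has a componentwise least element $\mathbf b_n$, the *baseline*. The baseline can be zero. It can also be the quality that the ISP offers before cooperation starts and agrees to maintain. We write $\mathbf A$ for the profile of all choices.

*Path valuations and selection.* Path $r\in R_m$ has valuation and selection probability

$$v_r=\alpha_{r0}+\sum_{n\in r}v_{rn}(\mathbf a_n),\qquad p_r=\frac{v_r}{S_m},\qquad\text{where } S_m=1+\sum_{r'\in R_m}v_{r'}.$$

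Here $\alpha_{r0}\ge0$, and each $v_{rn}$ is continuous, non-negative and non-decreasing.

*Profit.* ISP $n$ earns the margin $\mu_n(\mathbf a_n)=\rho_n-\phi_{n0}-\sum_k\phi_{nk}a_{nk}$ per unit of traffic, where $\phi_{nk}\ge0$. We assume $\mu_n\ge0$ on $\mathcal A_n$. The ISP also pays a continuous investment cost $\Gamma_n(\mathbf a_n)$, normalized to $\Gamma_n(\mathbf b_n)=0$. Without settlement, its profit is

$$\mu_n(\mathbf a_n)\sum_m d_m\sum_{r\in R_m:\,n\in r}p_r-\Gamma_n(\mathbf a_n).$$

The cost $\Gamma_n$ and the set $\mathcal A_n$ are private. Demands, valuations, margins, baselines and chosen attributes are public.

*Pools.* A *pool* consists of a market $m$, a set $Q\subseteq R_m$, and a set $J$ of $L$ ISPs that lie on paths in $Q$. Its revenue is

$$F(\mathbf A)=d_m\sum_{r\in Q}p_r\sum_{n\in r\cap J}\mu_n(\mathbf a_n).$$

For $T\subseteq J$, let $\mathbf A^T$ be the profile in which the members of $J\setminus T$ are reset to their baselines. The upgrades of $T$ then create the revenue $u(T)=F(\mathbf A^T)-F(\mathbf A^\emptyset)$.

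**Definition 1.** A **settlement rule** assigns shares $s_n$ with $\sum_{n\in J}s_n=u(J)$ to the members of a pool. It uses only the public data of the pool's market, and is defined for all attribute values at or above the baselines. The income of member $n$ from the pool is what it would earn on $Q$ at $\mathbf A^\emptyset$, plus $s_n$.

Incomes thus add up to $F(\mathbf A)$ at every profile. No outside party pays or receives anything, and the ISPs send no messages.

*Coalitions.* A coalition $C\subseteq N$ forms one pool in each market in which it appears. This pool has $Q=R_m$ and contains the $L_m$ members of $C$ that lie on paths of the market. With the outsiders fixed, the *gain* $\Pi(\mathbf A)$ is the total profit of $C$ minus its total profit at the baseline. Perfect cooperation achieves $\Pi^\circ=\max\Pi$. For zero baselines, this is the aggregate-profit objective from which [1] derives its bargaining solutions.

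**Definition 2.** A coalition $C$ is **uniform** if its members have constant margins and, in each market $m$, the sum $\sum_{n\in r\cap C}\mu_n$ has the same value $P_m>0$ on all paths $r$ that meet $C$. It is **convex** if, for all members, $\mathcal A_n$ is a box, the $v_{rn}$ are concave, $\Gamma_n$ is convex, and these functions are continuously differentiable.

*Revenue of a uniform coalition.* Let $W_m$ be one plus the total valuation of the paths in $R_m$ that avoid $C$, and let $B_m=S_m(\mathbf A^\emptyset)$. Since $F=d_mP_m(1-W_m/S_m)$, we obtain

$$u(T)=w_m\,f\Big(\sum_{n\in T}x_{mn}\Big),\qquad f(v)=\frac{v}{1+v},\tag{1}$$

where

$$w_m=\frac{d_mP_mW_m}{B_m},\qquad x_{mn}=\frac1{B_m}\sum_{r\in R_m:\,n\in r}\big(v_{rn}(\mathbf a_n)-v_{rn}(\mathbf b_n)\big)\ge0.$$

We call $x_{mn}$ the *contribution* of $n$. The *revenue at stake* $w_m$ is the revenue that the coalition misses at the baseline. We write $|x|=\sum_nx_n$.

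*The unit path.* The simplest instance is one market with one path of $L$ ISPs. Each ISP has one attribute, baseline $0$ and margin $1/L$. The demand limit is $1$ and the valuation is $\sum_na_n$, so that $w=1$ and $x_n=a_n$. Without settlement, the costs $\Gamma_n=a_n/L$ make every ISP stay at zero, although $\Pi^\circ>0$ for $L\ge2$. Selfishness can therefore destroy the entire gain.

*Crediting traffic.* For every pool there are unique numbers $\nu(K)$ such that

$$u(T)=\sum_{\emptyset\ne K\subseteq J}\nu(K)\,\mathbf 1[T\cap K\ne\emptyset]\qquad\text{for all }T\subseteq J.\tag{2}$$

They are obtained by Möbius inversion of $u(J)-u(J\setminus U)=\sum_{\emptyset\neq K\subseteq U}\nu(K)$.

For a uniform coalition, these numbers come from a lottery. Draw $\theta$ from the exponential distribution with mean 1. Given $\theta$, draw independent Poisson variables $Z_n$ with means $\theta x_n$, and *credit* the set $\mathcal K=\{n:Z_n>0\}$. Then

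$$\Pr[T\cap\mathcal K\ne\emptyset]=1-\mathbb E\,e^{-\theta\sum_{n\in T}x_n}=f\Big(\sum_{n\in T}x_n\Big),$$

and uniqueness in (2) gives

$$\nu(K)=w\Pr[\mathcal K=K]\ge0.\tag{3}$$

## 3. Theoretical Analysis

### 3.1. Credit Rules

Our rules divide each amount $\nu(K)$ separately. A rule is specified by *increments* $\delta_1,\dots,\delta_L$, where $\delta_k$ is the reward for being one of $k$ credited ISPs. Let

$$\Sigma_k=\sum_{i=1}^k(-1)^{i-1}\binom{L-1}{i-1}\delta_i,\qquad \varphi(k)=\sum_{i=1}^k\delta_i.$$

The increments are *balanced* if $\Sigma_L=1/L$. They determine the *rebates*

$$t_k=\frac1L+(-1)^k\,\frac{\Sigma_k-1/L}{\binom{L-1}{k}}\qquad(0\le k<L)\tag{4}$$

and the *credit rule*

$$s_n=\sum_{K\ne\emptyset}\nu(K)\Big(t_{|K\setminus\{n\}|}+\mathbf 1[n\in K]\,\delta_{|K|}\Big).\tag{5}$$

**Theorem 1. Budget Balance and Potential.** *For every pool and all balanced increments, the shares (5) sum to $u(J)$. Moreover, $s_n=G+h_n$, where $G=\sum_K\nu(K)\varphi(|K|)$ and $h_n$ does not depend on $\mathbf a_n$.*

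Appendix A proves Theorem 1.

The ideal increments are $(1,0,\dots,0)$. They give $G=u(J)$, so that each member would maximize the pool revenue minus its own cost. However, they have $\Sigma_L=1$ and are unbalanced for $L\ge2$. The Shapley value of $u$ is the credit rule with $\delta_k=1/k$. It is balanced and has no rebates, but it is far from ideal. Since the binomial weights in $\Sigma_L$ add up to $2^{L-1}$, a much smaller correction suffices.

### 3.2. Convex Coalitions

#### 3.2.1. Equilibria and Stability

Let $L\ge2$, and let $j$ be either $1$ or an odd number with $3\le j\le(L-1)/2$. Consider the increments

$$\delta_1=1,\qquad \delta_2=\dots=\delta_{j+1}=\delta:=\frac{1-1/L}{1+\binom{L-2}{j}},\qquad \delta_k=0\ \text{ for }k>j+1,\tag{6}$$

and define

$$\varepsilon_{L,1}=\frac{L+1}{2L^2+L+1},\qquad \varepsilon_{L,j}=\frac{j(L-1)}{1+L\binom{L-2}{j}}\ \text{ for } j\ge3.$$

The **threshold rule** is the credit rule (6) for a $j$ that minimizes $\varepsilon_{L,j}$. We call the minimum $\varepsilon_L$. A pool with one member pays it $u(J)$, and we set $\varepsilon_1=0$. Taking $j=1$ shows $\varepsilon_L\le3/11$. The largest admissible $j$ has $\binom{L-2}{j}=\Theta(2^L/\sqrt L)$, so

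$$\varepsilon_L=O\big(L^{3/2}2^{-L}\big).$$

As in [1], we consider the dynamics

$$\dot{\mathbf a}_n=\mathbf a_n^*-\mathbf a_n,\tag{7}$$

where $\mathbf a_n^*$ is a best response to the current profile. The response may be computed for the whole vector or separately for each attribute.

**Theorem 2. Stable Cooperation.** *Let a uniform convex coalition use the threshold rule, and fix the attributes of all outsiders.*

1. *All shares are non-negative and concave in the member's own attributes. In equilibrium, each member earns at least its profit at the coalition's baseline.*
2. *A pure Nash equilibrium exists. All pure equilibria have the same contributions and the same member profits.*
3. *Every solution of (7) converges to the set of equilibria.*
4. *Every pure equilibrium satisfies $\Pi\ge(1-\max_m\varepsilon_{L_m})\,\Pi^\circ$.*

Appendix B proves Theorem 2.

The guarantee does not depend on the number of markets, on how they share ISPs, or on how different the costs are. For example, let all ISPs cooperate under single-path routing, with their previous equilibrium as the baseline. Then no ISP loses profit, no path loses valuation, and the ISPs collect the fraction in part 4 of what joint upgrades could earn.

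For $j=1$ the rule has a simple form. Let $M_n=u(J)-u(J\setminus\{n\})$ be the marginal revenue of the upgrade by $n$. Then

$$s_n=M_n+\frac1L\Big(u(J)-\sum_{i\in J}M_i\Big),\tag{8}$$

which is the egalitarian non-separable contribution value [4].

For $j\ge3$, the proof only integrates relations that hold for each fixed $\theta$. It therefore also covers every revenue curve $f(v)=\int(1-e^{-\theta v})\,\lambda(d\theta)$ in (1), where $\lambda$ is a non-zero measure on $(0,\infty)$ with finite first and second moments. An example is $\ln(1+v)$.

#### 3.2.2. Competition Effects

Cooperation within paths is compatible with competition between them.

**Corollary 1. Competing Coalitions.** *Let $N$ be partitioned into uniform convex coalitions that use the threshold rule. Then the whole game has a pure Nash equilibrium. In every such equilibrium, each coalition obtains at least a fraction $1-\max_m\varepsilon_{L_m}$ of the gain from its best joint response to the others.*

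*Proof.* Profits are continuous, and they are concave in the own attributes by Theorem 2. Such a game on compact convex strategy sets has a pure equilibrium [5]. Part 4 of Theorem 2 applies to each coalition. ∎

#### 3.2.3. Optimality

Concave shares are the standard condition for the existence of pure equilibria. Among non-negative rules of this kind, the exponential rate of Theorem 2 is the best possible.

**Theorem 3. Limits of Concave Rules.** *Consider the unit path with $L\ge2$, linear costs and attribute sets $[0,\bar a]$.*

1. *For every settlement rule whose shares are non-negative and concave in the own attribute, some such instance has an equilibrium with $\Pi<\big(1-\frac{2^{-L}}{100L}\big)\Pi^\circ$.*
2. *Under the Shapley value of $u$, there are instances and equilibria with $\Pi/\Pi^\circ$ arbitrarily close to $4/(L+3)$.*

Appendix C proves Theorem 3.

Part 1 assumes neither symmetry nor the form (5). Together with Theorem 2, it shows that the optimal loss for this class of rules is $2^{-L\pm O(\log L)}$.

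### 3.3. Arbitrary Costs

Some upgrades are all-or-nothing, and some have economies of scale. ISPs may then fail to coordinate on who invests, so we evaluate the best equilibrium. Let

$$e_L=\Big(1-\frac1L\Big)2^{1-L}.$$

The **parity rule** is the credit rule with $\delta_k=\mathbf 1[k=1]+(-1)^ke_L$.

**Theorem 4. Exact Cost of Budget Balance.**

1. *Let a uniform coalition, not necessarily convex, use the parity rule, and fix all outsiders. Then all shares are non-negative, and there is a pure equilibrium with*
$$\Pi\ge\Pi^\circ-\sum_me_{L_m}w_m.$$
2. *For every settlement rule, every $L\ge2$ and every $e<e_L$, there is a uniform coalition whose only equilibrium has $\Pi<\Pi^\circ-e$. Its network consists of the unit path with $L$ ISPs and of markets with a single ISP, and each attribute has two possible values.*

Appendix D proves Theorem 4.

The unit path has $w=1$, and $e_1=0$. Hence no coefficient $e_L$ with $L\ge2$ in part 1 can be lowered, even by a rule that is discontinuous, asymmetric or allowed to assign negative shares.

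### 3.4. Arbitrary Networks

We now drop uniformity. Competing paths may overlap and have different margins, and margins may depend on attributes, which is how [1] represents prices. For a pool in market $m$, let $P=\max_{r\in Q}\sum_{n\in r\cap J}\mu_n(\mathbf b_n)$. We call $d_mP$ the *revenue limit*, and set

$$\eta=(2L+1)\,e_L\,d_mP.$$

**Theorem 5. Aligned Incentives in Arbitrary Networks.** *In any pool that uses the parity rule, the income of member $n$ equals $F+E$ plus a term that does not depend on $\mathbf a_n$. The error $E$ is the same for all members and stays in an interval of length $\eta$. Consequently:*

1. *If each path $r$ forms its own pool, with $Q=\{r\}$ and $J=r$, then every best response of ISP $n$ maximizes $\sum_{r\ni n}F_r-\Gamma_n$ up to an error of $\sum_{r\ni n}\eta_r$.*
2. *If all ISPs form one coalition, then there is a pure equilibrium with $\Pi\ge\Pi^\circ-\sum_m\eta_m$.*

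Appendix E proves Theorem 5.

In part 1, no money moves between paths, yet each ISP invests almost as if it received the entire revenue of its paths. In this generality we claim neither non-negative shares nor a unique equilibrium.

## 4. Numerical Values of the Guarantees

The table evaluates the bounds for uniform coalitions. The first three rows give the worst-case loss of a convex coalition as a percentage of $\Pi^\circ$. The last row gives $e_L$, rounded, as a percentage of the revenue at stake.

| $L$ | 2 | 3 | 4 | 5 | 10 | 16 | 20 |
|---|---|---|---|---|---|---|---|
| No settlement, at least | 100 | 100 | 100 | 100 | 100 | 100 | 100 |
| Shapley value, at least | 20 | 33 | 42 | 50 | 69 | 78 | 82 |
| Threshold rule, at most | 27.3 | 18.2 | 13.6 | 10.8 | 4.9 | 0.20 | 0.018 |
| Parity rule, $e_L$ | 25 | 16.7 | 9.4 | 5 | 0.18 | 0.003 | 0.0002 |

For $L=2$, the threshold rule is the Shapley value. For the four or five hops of a typical Internet path [1], it is the simple rule (8), which secures more than 86% of the gain. Larger values of $j$ improve the bound from $L=10$ onwards.

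## 5. Related Work

*ISP cooperation.* Scherrer et al. [1] compare equilibria with bargaining solutions on a single path and propose no mechanism. Ma et al. [6] distribute profit by the Shapley value to obtain efficient routing and interconnection. Their settlement accounts for costs, whereas ours cannot observe them. Theorem 3 concerns the Shapley value of revenue alone.

*Sharing a joint output.* Holmström [2] shows that budget balance conflicts with efficiency when only the output of a team is observed. Moulin [7] bounds the inefficiency of standard cost-sharing methods, and the value $4/(L+3)$ already appears there for average cost sharing. Bachrach, Syrgkanis and Vojnović [8] study local sharing rules across many projects. Their efficiency guarantees deteriorate with the number of players when costs are linear. Anagnostides et al. [9] study cost-oblivious payments from a fixed budget. Stable efficient mechanisms are known when agents exchange additional messages [10].

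The closest work is Moulin's residual cost-sharing method [3], which is studied further in [11]. It keeps exact efficiency and gives up budget balance. For totally monotone costs, its excess payment is at most a fraction $2/\log L$ of the efficient surplus. For analytic costs, the imbalance decays exponentially along a given sequence of users. We treat the sharing of concave revenue and keep the budget exactly balanced. Our exponential bound is uniform over cost profiles and over networks of markets, and it comes with a lower bound of the same exponential rate.

*Sources of the techniques.* Alternating binomial rebates with exponentially small loss come from the redistribution of auction payments by Guo and Conitzer [12] and Moulin [13]. The two-step shape of (6) has a close counterpart in the balanced ranking mechanisms of Long, Mishra and Sharma [14], which allocate one object from reported values. Alternating sums over a cube are a classical obstruction to budget balance [15]. Credit rules belong to the linear, symmetric and efficient values [16]. Appendix B.2 is a special case of the concavity of Poisson rounding proved by Dughmi, Roughgarden and Yan [17]. To our knowledge, the transfer of these tools to investment games through the lottery (3) is new, as are Theorems 2–5.

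## 6. Conclusion

For uniform coalitions with convex costs and concave valuations, a settlement can largely remove the prisoner's dilemma among on-path ISPs. It needs no subsidy and no knowledge of investment costs, and the optimal loss roughly halves with each additional member. The analysis suggests two principles for such agreements:

- *Reward the revenue that would be lost without an upgrade.* A member should keep the traffic for which it alone is credited, and gain little from being one of several credited members.
- *Pay rebates to members that did not upgrade.* These rebates let the pool distribute all of its revenue without encouraging redundant investment. The Shapley value pays none.

Several questions remain open. The bounds of Theorems 2 and 3 differ by a polynomial factor. Our participation guarantee compares the agreement with its absence, and does not stop a single ISP from profiting by staying outside. We also optimize total profit and do not aim at the equal division of the bargaining solution. Finally, a coalition that spans competing paths serves its members' interests, and users are protected only by the baseline.

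## Appendix A. Proof of Theorem 1

### A.1. Budget balance

Define $\tau_k=\binom{L-1}{k}+(-1)^k(L\Sigma_k-1)$ for $0\le k\le L$. By (4), $\tau_k=L\binom{L-1}{k}t_k$ for $k<L$, and balance gives $\tau_L=0$. Pascal's identity yields

$$\tau_{k-1}+\tau_k=\binom Lk-L\binom{L-1}{k-1}\delta_k .$$

Dividing by $\binom Lk$ gives

$$k(t_{k-1}+\delta_k)+(L-k)t_k=1\qquad(1\le k\le L),$$

where the last term on the left is absent for $k=L$. Thus (5) distributes each $\nu(K)$ exactly once, and $\sum_ns_n=\sum_K\nu(K)=u(J)$.

### A.2. Potential

Let $k=|K\setminus\{n\}|$. Whether or not $n\in K$, the coefficient of $\nu(K)$ in $s_n-G$ is $t_k-\varphi(k)$. This is zero for $k=0$. Hence

$$h_n=\sum_{\emptyset\ne K\subseteq J\setminus\{n\}}\big(\nu(K)+\nu(K\cup\{n\})\big)\big(t_{|K|}-\varphi(|K|)\big).$$

The sums $\nu(K)+\nu(K\cup\{n\})$ are the unique coefficients (2) of the restriction of $u$ to subsets of $J\setminus\{n\}$. In all profiles that define this restriction, $n$ is at its baseline. So $h_n$ does not depend on $\mathbf a_n$. ∎

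## Appendix B. Proof of Theorem 2

### B.1. Balance and non-negative shares

Let $D=\binom{L-2}{j}$. We use $\sum_{i=0}^{k-1}(-1)^i\binom{L-1}{i}=(-1)^{k-1}\binom{L-2}{k-1}$ and $1-\delta-1/L=\delta D$. For $1\le k\le j+1$, these identities give

$$\Sigma_k-\frac1L=\delta\Big(D+(-1)^{k-1}\binom{L-2}{k-1}\Big).$$

As $j$ is odd, this vanishes at $k=j+1$, and hence for all larger $k$. So the increments are balanced, and $t_k=1/L$ for $k\ge j+1$. Also $t_0=t_1=0$.

The remaining case $2\le k\le j$ occurs only for $j\ge3$, and thus $L\ge7$. Since $j\le(L-1)/2$, we have $\binom{L-2}{k-1}\le D$ and $\binom{L-1}{k}\ge\binom{L-1}{2}\ge2(L-1)$. Therefore $|\Sigma_k-1/L|\le2\delta D\le2(L-1)/L$, and (4) gives $t_k\ge0$.

By (3) and (5), all shares are non-negative. A member can thus secure its profit at the coalition's baseline by choosing $\mathbf b_n$.

### B.2. Concavity

By (3), $G=w\,g(x)$ with $g(x)=\mathbb E\,\varphi(|\mathcal K|)$. We show that $g$ is non-decreasing and concave whenever the increments are non-negative and non-increasing. Set $\delta_k=0$ for $k>L$.

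Given $\theta$, the set $\mathcal K$ contains each $n$ independently with probability $1-e^{-\theta x_n}$. Hence every set function $h$ satisfies

$$\partial_n\,\mathbb E[h(\mathcal K)\mid\theta]=\theta\,\mathbb E[h(\mathcal K\cup\{n\})-h(\mathcal K)\mid\theta].$$

One application gives

$$\partial_ng=\mathbb E\big[\theta\,\mathbf 1[n\notin\mathcal K]\,\delta_{|\mathcal K|+1}\big]\ge0.\tag{9}$$

A second application gives, with $k=|\mathcal K|$,

$$z^\top\nabla^2g\,z=-\mathbb E\Big[\theta^2\Big((\delta_{k+1}-\delta_{k+2})\Big(\sum_{n\notin\mathcal K}z_n\Big)^2+\delta_{k+2}\sum_{n\notin\mathcal K}z_n^2\Big)\Big]\le0.$$

For the threshold rule with $L\ge2$, we have $\delta_2>0$ and $\Pr[\mathcal K=\emptyset]>0$, so $g$ is strictly concave. For $L=1$, $g=f$ is strictly concave as well. Contributions are concave in the attributes, so $s_n=w\,g(x)+h_n$ is concave in $\mathbf a_n$. This completes part 1.

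### B.3. Equilibria and stability

By Theorem 1, the profit of member $n$ differs from

$$\Psi(\mathbf A)=\sum_mw_m\,g_m(x_m)-\sum_{i\in C}\Gamma_i(\mathbf a_i)$$

by a term that does not depend on $\mathbf a_n$. The function $\Psi$ is concave and continuously differentiable on a box. If no single attribute can be improved, the first-order conditions hold and $\Psi$ is maximal. Thus the equilibria are exactly the maximizers of $\Psi$, which exist by compactness.

Suppose that two maximizers have different contributions. Each $g_m$ is non-decreasing and strictly concave, so their midpoint has a larger value of $\Psi$, which is impossible. Hence contributions and incomes agree in all equilibria. Costs agree too, since a member could otherwise switch to the cheaper of two attribute vectors with the same contributions. This proves part 2.

Let $\operatorname{gap}(\mathbf A)$ be the sum of the improvements of $\Psi$ achieved by the individual best responses in (7). This function is continuous and vanishes only at equilibria. By concavity, $\frac{d}{dt}\Psi\ge\operatorname{gap}(\mathbf A)$ almost everywhere along a solution.

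If $\Psi$ stayed below some level smaller than its maximum, the solution would remain in a compact set on which the gap is bounded away from zero. Then $\Psi$ would grow without bound. So $\Psi$ tends to its maximum, and compactness gives part 3.

### B.4. Reduction to one market

For $\gamma\ge0$, let

$$f^*(\gamma)=\sup_{v\ge0}\big(f(v)-\gamma v\big)=\big(\max(0,1-\sqrt\gamma)\big)^2.$$

We claim that for every $x\ge0$, the gradient $c=\nabla g(x)$ and its smallest entry $c_{\min}$ satisfy

$$f(|x|)-\langle c,x\rangle\ge(1-\varepsilon_L)\,f^*(c_{\min}).\tag{10}$$

For $L=1$ this is an equality. We first derive part 4 from (10).

Let $\mathbf A$ be an equilibrium, let $c_m=\nabla g_m(x_m)$, and define

$$Y_n(\mathbf a)=\sum_mw_mc_{mn}\,x_{mn}(\mathbf a)-\Gamma_n(\mathbf a).$$

The function $Y_n$ is concave, and its gradient at $\mathbf a_n$ is that of $\Psi$ with respect to $\mathbf a_n$. So $\mathbf a_n$ maximizes $Y_n$. As $Y_n(\mathbf b_n)=0$, the sum $Y=\sum_nY_n(\mathbf a_n)$ is non-negative. Any profile $\mathbf A'$ with contributions $x'_m$ satisfies

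$$\Pi(\mathbf A')=\sum_nY_n(\mathbf a'_n)+\sum_mw_m\big(f(|x'_m|)-\langle c_m,x'_m\rangle\big)\le Y+\sum_mw_mf^*(c_{m,\min}).$$

For $\mathbf A'=\mathbf A$, inequality (10) shows that $\Pi(\mathbf A)$ is at least $1-\max_m\varepsilon_{L_m}$ times the right-hand side. This is part 4.

### B.5. Inequality (10) for $j\ge3$

We have $\Pr[Z_n=1\mid\theta]=\theta x_n\Pr[Z_n=0\mid\theta]$. With (9), this gives $x_nc_n=\mathbb E\big[\mathbf 1[Z_n=1]\,\delta_{|\mathcal K|}\big]$, and therefore $\langle c,x\rangle\le\mathbb E\big[|\mathcal K|\,\delta_{|\mathcal K|}\big]$.

The difference $\varphi(k)-k\delta_k$ is zero for $k\le1$ and at least $1-\delta$ for $k\ge2$. The difference $\varphi(k)-\mathbf 1[k\ge1]$ is zero for $k\le1$ and lies in $[0,j\delta]$ for $k\ge2$. With $\omega=\Pr[|\mathcal K|\ge2]$, it follows that

$$g(x)-\langle c,x\rangle\ge(1-\delta)\,\omega,\qquad 0\le g(x)-f(|x|)\le j\delta\,\omega.$$

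Since $j\delta/(1-\delta)=\varepsilon_{L,j}<1$, we obtain

$$f(|x|)-\langle c,x\rangle\ge(1-\varepsilon_{L,j})\big(g(x)-\langle c,x\rangle\big).$$

Finally, $g$ is concave and $g(x')\ge f(|x'|)$ for all $x'$. Hence

$$g(x)-\langle c,x\rangle=\sup_{x'\ge0}\big(g(x')-\langle c,x'\rangle\big)\ge f^*(c_{\min}).$$

### B.6. Inequality (10) for $j=1$

Here $\delta=1/L$, and $L\varphi(|K|)=\mathbf 1[K\ne\emptyset]+\sum_i\mathbf 1[K\setminus\{i\}\ne\emptyset]$. Taking expectations gives $Lg(x)=f(|x|)+\sum_if(|x|-x_i)$.

Write $f=f(|x|)$, $y_0=1/(1+|x|)$, $y_i=1/(1+|x|-x_i)$ and $\Delta_i=y_i-y_0\ge0$. Then

$$c_n=\frac1L\Big(y_0^2+\sum_{i\ne n}y_i^2\Big).$$

We use $f-|x|y_0^2=f^2$, $y_i^2-y_0^2\le2y_i\Delta_i$ and $(|x|-x_i)y_i=f-\Delta_i$. These relations give

$$f-\langle c,x\rangle=f^2-\frac1L\sum_i(|x|-x_i)(y_i^2-y_0^2)\ \ge\ f^2-\frac2L\sum_i\Delta_i(f-\Delta_i).$$

Number the members such that $c_1=c_{\min}$, and set $q=\frac1L\sum_{i\ne1}\Delta_i$ and $z=f-q$. The quadratic mean is at least the arithmetic mean, so $1\ge\sqrt{c_1}\ge y_0+q=1-z$. Thus $f^*(c_{\min})\le z^2$.

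Next, $\Delta_1(f-\Delta_1)\le f^2/4$ and $\sum_{i\ne1}\Delta_i^2\ge L^2q^2/(L-1)$. Therefore

$$f-\langle c,x\rangle\ge f^2-\frac{f^2}{2L}-2fq+\frac{2L}{L-1}q^2=z^2+\frac{L+1}{L-1}q^2-\frac{(z+q)^2}{2L}.$$

Since $\frac1{\varepsilon_{L,1}}+\frac{L-1}{L+1}=2L$, the Cauchy–Schwarz inequality yields

$$(z+q)^2\le2L\Big(\varepsilon_{L,1}z^2+\frac{L+1}{L-1}q^2\Big).$$

Hence $f-\langle c,x\rangle\ge(1-\varepsilon_{L,1})z^2$, which proves (10). ∎

## Appendix C. Proof of Theorem 3

### C.1. Alternating sums

Fix $0\le\ell<H$. Let $x^T$ have the entry $H$ on $T$ and the entry $\ell$ elsewhere. For a function $h$ and $n\in T$, write $h[n,T]=h(x^T)-h(x^{T\setminus\{n\}})$. For every $n$,

$$\mathcal S(h):=\sum_{T\subseteq J}(-1)^{|T|-1}h(x^T)=\sum_{T\ni n}(-1)^{|T|-1}h[n,T].$$

We view $f$ as the function $x\mapsto1-\mathbb E\,e^{-\theta|x|}$. Budget balance then gives

$$\sum_n\sum_{T\ni n}(-1)^{|T|-1}s_n[n,T]=\mathcal S(f)=\mathbb E\big[(e^{-\theta\ell}-e^{-\theta H})^L\big].\tag{11}$$

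### C.2. Every positive profile is an equilibrium

Let $\varepsilon=2^{-L}/(100L)$, and suppose that all equilibria of all instances satisfy $\Pi\ge(1-\varepsilon)\Pi^\circ$.

Take a profile $x$ with positive entries, and let $c_n$ be the right derivative of $s_n$ in $x_n$. A non-negative concave function on $[0,\infty)$ is non-decreasing, so $c_n\ge0$. By concavity, $x$ is an equilibrium for the costs $c_na_n$ and every large enough $\bar a$. As $\bar a\to\infty$, the optimum tends to $f^*(c_{\min})\le1$. Hence

$$f(|x|)-\langle c,x\rangle\ge f^*(c_{\min})-\varepsilon.\tag{12}$$

We apply this along the edges of the cube with $\ell=1/L$ and $H=4/\varepsilon^2$. Each difference $s_n[n,T]$ is the integral of $c_n$ along an edge.

### C.3. Edges with $|T|=1$

Let $S=1+|x|$. If $c_{\min}\le1$, then (12) implies

$$\varepsilon\ge f^*(c_{\min})-f(|x|)+c_{\min}|x|=S\big(\sqrt{c_{\min}}-1/S\big)^2.$$

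So $\sqrt{c_{\min}}\ge1/S-\sqrt{\varepsilon/S}$, which also holds if $c_{\min}>1$. It follows that $c_n\ge S^{-2}-2\sqrt\varepsilon\,S^{-3/2}$. Along the edge, $S$ runs from $2$ to a value above $H$. Integration gives

$$s_n[n,\{n\}]\ge\frac12-\frac1H-3\sqrt\varepsilon.$$

### C.4. Edges with $|T|\ge2$

On such an edge, some $i\ne n$ has $x_i=H$. Concavity and $0\le s_i\le1$ give $c_i\le1/H$. Thus $f^*(c_{\min})\ge1-2/\sqrt H=1-\varepsilon$. By (12), $c_nx_n\le\langle c,x\rangle\le2\varepsilon$, and so

$$0\le s_n[n,T]\le2\varepsilon\ln(LH).$$

### C.5. Contradiction

The right-hand side of (11) is at most $\mathbb E\,e^{-\theta}=1/2$. Its left-hand side has $L2^{L-2}$ terms with even $|T|$. We drop the non-negative terms with odd $|T|\ge3$ and divide by $L$. Since $\varepsilon\le1/800$, this gives

$$2^{L-1}\varepsilon\ln(LH)\ge\frac12-\frac1{2L}-\frac1H-3\sqrt\varepsilon>0.14.$$

The left-hand side equals $\ln(40000\,L^34^L)/(200L)$, which is below $0.04$ for $L\ge2$. This contradiction proves part 1.

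### C.6. Shapley value

The Shapley value divides $\nu(K)$ equally within $K$, so it has $\delta_k=1/k$. By Appendix B.2, its shares are concave. Thus $x=\zeta\cdot(2,1,\dots,1)$ is an equilibrium for the unit costs $c=\nabla g(x)$. From (9) and $\mathbb E\,\theta^2=2$, we get $c_n=1-|x|-x_n+O(\zeta^2)$ as $\zeta\to0$. With $\bar a=1$, it follows that

$$\Pi=\sum_nx_n^2+O(\zeta^3)=(L+3)\zeta^2+O(\zeta^3),\qquad \Pi^\circ=f^*(c_1)=\frac{(L+3)^2}{4}\zeta^2+O(\zeta^3).$$

The ratio tends to $4/(L+3)$. ∎

## Appendix D. Proof of Theorem 4

### D.1. Balance and non-negative shares

For $k\ge1$, the parity rule has $\Sigma_k=1-e_L\sum_{i<k}\binom{L-1}{i}$. Hence

$$\Sigma_k-\frac1L=e_L\sum_{i=k}^{L-1}\binom{L-1}{i}\in\Big[0,\,1-\frac1L\Big],$$

and $\Sigma_L=1/L$. For $1\le k\le L-2$, the bound $\binom{L-1}{k}\ge L-1$ gives $t_k\ge0$. Also $t_0=0$, and $t_{L-1}\ge1/L-e_L\ge0$ for $L\ge2$.

An increment $\delta_k$ is negative only for odd $k\ge3$. In that case $t_{k-1}\ge1/L\ge e_L$, so $t_{k-1}+\delta_k\ge0$. By (3) and (5), all shares are non-negative.

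### D.2. Upper bound

We have $\varphi(k)=\mathbf 1[k\ge1]-e_L\mathbf 1[k\text{ odd}]$, and therefore

$$G=u(J)-e_L\sum_{|K|\text{ odd}}\nu(K).\tag{13}$$

By (3), the potential $\Psi=\sum_mG_m-\sum_{n\in C}\Gamma_n$ satisfies

$$\Pi-\sum_me_{L_m}w_m\le\Psi\le\Pi.$$

It is continuous on a compact set, so it has a maximizer. By Theorem 1, this maximizer is a pure equilibrium. Its gain is at least $\max\Psi\ge\Pi^\circ-\sum_me_{L_m}w_m$.

### D.3. Lower bound

Take any rule on the unit path, and apply (11) with $\ell=0$. This gives

$$\sum_n\sum_{T\ni n}(-1)^{|T|-1}\big(f[n,T]-s_n[n,T]\big)=(L-1)\,\mathcal S(f).$$

The left-hand side has $L2^{L-1}$ terms, and $\mathcal S(f)\to1$ as $H\to\infty$. For large $H$, some pair $(n,T)$ therefore has $|f[n,T]-s_n[n,T]|>\max(e,0)$.

Let every ISP choose from $\{0,H\}$. Give each ISP $i$ one further market, whose only path is $\{i\}$ with valuation $a_i$. By budget balance, $i$ keeps the revenue of that market. Let $c_i$ be its upgrade cost minus this additional revenue. By choosing the cost and the demand limit, we can make $c_i$ any real number. These choices do not affect the shares on the unit path.

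Choose $c_i$ very negative for $i\in T\setminus\{n\}$ and very positive for $i\notin T$. Upgrading is then strictly dominant for the first group, and staying at zero is strictly dominant for the second.

Choose $c_n$ strictly between $s_n[n,T]$ and $f[n,T]$, with $|f[n,T]-c_n|>e$. The equilibrium is unique, and ISP $n$ upgrades in it exactly if $s_n[n,T]>c_n$. Its upgrade changes $\Pi$ by $f[n,T]-c_n$, which has the opposite sign to $s_n[n,T]-c_n$. Reversing the decision of $n$ thus raises $\Pi$ by more than $e$. ∎

## Appendix E. Proof of Theorem 5

### E.1. Path selection as a race

Fix $\mathbf A$ and take the following independent exponential clocks:

- one of rate $1$ for selecting no path;
- one of rate $v_r(\mathbf A^\emptyset)$ for each $r\in R_m$;
- one of rate $v_{rn}(\mathbf a_n)-v_{rn}(\mathbf b_n)$ for each $r\in R_m$ and $n\in r\cap J$, which is *owned* by $n$.

Remove the clocks owned by $J\setminus T$. The first remaining clock to ring then belongs to path $r$ with probability $p_r(\mathbf A^T)$.

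Now fix all ringing times. Let $n_1,\dots,n_q$ be the members whose earliest clock rings before every unowned clock, in order of ringing. Let $r_i$ be the path of the earliest clock of $n_i$, and let $r_0$ be the outcome of the earliest unowned clock. Put $K_i=\{n_1,\dots,n_i\}$ and $\chi_K(T)=\mathbf 1[T\cap K=\emptyset]$. As a function of $T$, the margin that the pool earns is

$$\sum_{i=1}^q(\chi_{K_{i-1}}-\chi_{K_i})\,\beta_{r_i}+\chi_{K_q}\,\beta_{r_0}.\tag{14}$$

Here $\beta_r=0$ for outcomes outside $Q$, and for $r\in Q$,

$$\beta_r=\sum_{n\in r\cap J}\Big(\mu_n(\mathbf a_n)\,\chi_\emptyset+\big(\mu_n(\mathbf b_n)-\mu_n(\mathbf a_n)\big)\,\chi_{\{n\}}\Big).$$

### E.2. Bounding the error

Each $\beta_r$ is a non-negative combination of the functions $\chi_K$ with total weight at most $P$. Moreover, $\chi_K\chi_{K'}=\chi_{K\cup K'}$ and $q\le L$. Taking the expectation of (14) and multiplying by $d_m$ therefore gives

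$$F(\mathbf A^T)=\sum_{K\subseteq J}\big(\lambda^+(K)-\lambda^-(K)\big)\chi_K(T),$$

where $\lambda^\pm\ge0$, $\sum_K\lambda^+(K)\le(L+1)d_mP$ and $\sum_K\lambda^-(K)\le Ld_mP$.

Uniqueness in (2) shows that $\nu=\lambda^--\lambda^+$ on non-empty sets. By (13), $G=u(J)+E$ with

$$-L\,e_Ld_mP\le E\le(L+1)\,e_Ld_mP.$$

This interval has length $\eta$. Since $u(J)=F(\mathbf A)-F(\mathbf A^\emptyset)$, and $\mathbf A^\emptyset$ does not depend on any member's choice, Theorem 1 gives the claim about incomes.

### E.3. Consequences

If each path is a pool, then ISP $n$ maximizes $\sum_{r\ni n}(F_r+E_r)-\Gamma_n$. The errors vary by at most $\sum_{r\ni n}\eta_r$, which proves part 1.

If all ISPs form one coalition, then $\sum_m(F_m+E_m)-\sum_n\Gamma_n$ is a continuous potential on a compact set. Its maximizer is a pure equilibrium. The potential differs from the total profit by a term that varies by at most $\sum_m\eta_m$, which proves part 2. ∎
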